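# Spot volatility estimation with missing cross terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of the Laplace and Fourier volatility estimators to microstructure noise is attributed to their cross products of returns. It is proved that no estimator can do without such terms. For exogenous i.i.d. noise of fixed size with a positive, regular density, the whole vector of squared returns of a Brownian semimartingale is asymptotically indistinguishable in total variation from that of pure noise. For Gaussian noise of known variance, equidistant observations and a model without drift or leverage, the minimax rate for the spot volatility is determined when the sign of one return in every $L$ is missing. With $n$ returns and a fixed noise level, the risk vanishes if and only if $L/n^{1/6}\to\infty$, and the complete-sample rate is attained if and only if $L\gtrsim n^{1/4}$. Quadratic estimators that omit the affected cross terms need $L/n^{1/3}\to\infty$ even to be consistent.

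*JEL Classification:* C14, C58

*Keywords:* Laplace estimator, Cross terms, Spot volatility, Microstructure noise, Minimax lower bound, Nonlinear filtering

## 1. Introduction

Integral transforms of asset returns are an established tool for measuring instantaneous volatility. The Fourier method goes back to Malliavin and Mancino (2002), and Curato, Mancino and Recchioni (2018) developed its counterpart for the Laplace transform. The Laplace estimator has two parts. The first is a weighted sum of squared returns, that is, a kernel estimator of the kind studied by Fan and Wang (2008) and Kristensen (2010). The second is a weighted sum of cross products of returns.

Curato et al. (2018) prove that, with suitable tuning, the cross terms do no harm in the absence of microstructure noise. They also give Monte Carlo evidence that these terms are decisive when noise is present: at their highest noise level, the integrated mean squared error is about $0.005$ with the cross terms and $418$ without them. Mancino, Mariotti and Toscano (2022, Remark 2.1) assign the same role to the cross terms of the Fourier estimator, and the realized kernels of Barndorff-Nielsen et al. (2008) rest on the same principle.

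This evidence concerns particular estimators, as does the classical inconsistency of realized variance (Zhang et al., 2005). It does not show that cross terms are necessary. The error just quoted is almost entirely a bias, which can be subtracted if the noise variance is known. Nonlinear statistics could also be used, such as multipower variations or the realized Laplace transform of Todorov and Tauchen (2012). One might even recover the signs of the returns from their magnitudes, since the correct signs must produce a path that stays near the efficient price. The lower bounds of Gloter and Jacod (2001), Munk and Schmidt-Hieber (2010) and Reiß (2011) concern the complete sample and exclude none of these possibilities. We know of no earlier lower bound that quantifies the loss of the signs.

Our main analytical result is an information inequality, valid for exogenous i.i.d. noise with a positive, regular density. It implies that, at a fixed noise level, the joint law of all the squared returns merges in total variation with the law obtained when the efficient price is constant. Drift, leverage and unevenly spaced deterministic observation times are allowed. Hence no function of the squared returns estimates spot or integrated volatility consistently, even if the noise distribution is known.

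The inequality also applies when only one sign in every $L$ is missing, and its dependence on $L$ is sharp. Consider Gaussian noise of known variance, equidistant data, no drift or leverage, and volatility of smoothness $\beta\le1$. If $\xi\ge1$ is the noise-to-signal ratio, the minimax error is of order

$$\min\{1,N^{-\beta/(2\beta+1)}\},\qquad N=\frac{n\min(L^2,\xi)^3}{\xi^4},$$

at every time, including the boundary. At a fixed noise level, removing about $n^{5/6}$ evenly spaced signs out of $n$ thus keeps the risk bounded away from zero. The estimator attaining this rate reconstructs the missing signs on blocks of length up to a small multiple of $L^2$.

The lower bound is proved by showing that the conditional law of the current noise variable forgets the past in about $L^2$ steps. The observations may be deterministic functions of consecutive hidden states. In that situation filters need not be stable (Kaijser, 1975), and the nondegeneracy assumed by van Handel (2009) fails. We borrow three ideas: the projection of scores (Stam, 1959), variance decay through conditional Poincaré inequalities (Kim et al., 2021; Kim and Mehta, 2023), and weak Poincaré inequalities (Röckner and Wang, 2001). The new step is a self-improving estimate, in which the smoothness of the filter and the length of its memory bound each other.

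Section 2 states the information inequality. Section 3 derives the impossibility result, defines the estimator and gives the minimax rate. Section 4 treats quadratic estimators and Section 5 concludes. Proofs are collected in Appendix A and two Gaussian lemmas in Appendix B.

## 2. The information in unsigned returns

Let the efficient log-price satisfy

$$dp(t)=\sigma(t)\,dW(t)+b(t)\,dt,\qquad t\in[0,1],$$

where $W$ is a Brownian motion for a filtration $(\mathbb F_t)$ satisfying the usual conditions. At deterministic times $0=t_0<\dots<t_n=1$, with mesh $\rho(n)$, the recorded price is

$$\widetilde p(t_i)=p(t_i)+\omega\eta_i,\qquad \omega>0.$$

The following hypotheses hold throughout.

**(H.1)** The processes $\sigma$ and $b$ are adapted and have continuous paths.

**(M.I)** The $\eta_i$ are i.i.d. and independent of $\mathbb F_1$.

**(M.II)** Their density $f$ is strictly positive and of class $C^2$. The variables $(f'/f)(\eta_0)$ and $(f''/f)(\eta_0)$ have moments of all orders.

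Gaussian, logistic and Student densities satisfy (M.II). Neither symmetry nor moments of the noise are required.

Write $\delta_k(p)=p(t_k)-p(t_{k-1})$. The undamped Laplace estimator is

$$\sum_i\delta_i(\widetilde p)^2u_h(t-t_i)+\sum_{i\ne j}\delta_i(\widetilde p)\delta_j(\widetilde p)\,\frac{\sin R(t_i-t_j)}{R(t_i-t_j)}\,u_h(t-t_j),\tag{1}$$

where $u_h$ is the triangular kernel of bandwidth $h$ and $R$ is the convolution frequency. We measure returns in units of $\omega$:

$$x_k=\delta_k(p)/\omega,\qquad r_k=\delta_k(\widetilde p)/\omega=x_k+\eta_k-\eta_{k-1}.$$

For $H\subset\{1,\dots,n\}$, define $O^H=(O_1,\dots,O_n)$ by

$$O_k=|r_k|\ \text{ if }k\in H,\qquad O_k=r_k\ \text{ if }k\notin H.$$

The vector $O^H$ determines every squared return and every cross product with both indices outside $H$. We call $H$ *$L$-dense* if it meets every run of $L$ consecutive indices in $\{1,\dots,n\}$. For $L=1$, only the squared returns remain.

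Let $Q_{\mu,\theta}$ be the law of $O^H$ when the $x_k$ are independent $\mathcal N(\mu_k,\theta_k)$ variables, independent of the noise. Zero variances are allowed, so $Q_{0,0}$ is the law under pure noise. We write $|\cdot|$ for the Euclidean norm and $d_{TV}$ for the total variation distance.

**Theorem 2.1.** *There is a constant $C$, depending only on $f$, such that for all $n,L\ge1$, every $L$-dense set $H$, all $\mu,\mu'\in[-1,1]^n$ and all $\theta,\theta'\in[0,1]^n$,*

$$d_{TV}(Q_{\mu,\theta},Q_{\mu',\theta'})\le C\big(L^2|\mu-\mu'|+L^3|\theta-\theta'|\big).\tag{2}$$

**Remark 2.2.** For $L=1$, (2) has the same form as the bound for returns contaminated by *independent* Gaussian errors. Microstructure noise is less harmful than such errors because it telescopes when returns are summed. The theorem says that this advantage is lost with the signs.

**Remark 2.3.** Some regularity of the noise is needed. In the bid-ask model of Roll (1984), $\eta_i=\pm1$. If $|x_k|<1$, then $|x_k|$ equals the distance from $|r_k|$ to $\{0,2\}$, so the squared noisy returns reveal the squared efficient returns.

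## 3. Estimation of volatility with missing signs

### 3.1. Asymptotic properties of the squared returns

**Theorem 3.1.** *Let $\omega$ be fixed, let $\rho(n)\to0$, and let $H_n$ be $L_n$-dense. Suppose that either*

*(a) $L_n$ is bounded, or*

*(b) $(\sigma,b)$ is independent of $W$ and $L_n^6\rho(n)\to0$.*

*Then*

$$d_{TV}\big(\mathrm{Law}(O^{H_n}),Q_{0,0}\big)\to0 .$$

*The same holds conditionally on any event of positive probability determined by the path of $\sigma$.*

**Corollary 3.2.** *Under these hypotheses, suppose that statistics $Y_n=g_n(O^{H_n})$ converge in probability to a real functional $Y$ of the volatility path. Then $Y$ is almost surely constant, and $Y_n$ converges to the same constant in every price model satisfying the hypotheses.*

In particular, no change of kernel, bias correction, truncation or tuning based on the squared returns makes the first sum in (1) consistent. The corollary also applies to squared returns on any single sparser grid whose mesh tends to zero. It does not apply to two-scale or pre-averaging estimators, which contain cross terms.

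### 3.2. The minimax rate

In the rest of this section and in Section 4, $t_i=i/n$, $b=0$, the $\eta_i$ are standard Gaussian, and $\omega$ is known. The noise-to-signal ratio

$$\xi=\omega\sqrt n\ge1$$

may depend on $n$ in any way. The signs are missing on the set $H_L$ of multiples of $L$ in $\{1,\dots,n\}$.

Fix $\beta\in(0,1]$, $v_0\in(0,1)$ and $D>0$. Let $\mathcal V$ be the class of volatility processes independent of $W$ such that

$$v_0\le\sigma^2(s)\le1,\qquad E|\sigma^2(s)-\sigma^2(s')|^2\le D^2|s-s'|^{2\beta}\qquad(s,s'\in[0,1]).$$

Diffusive volatility corresponds to $\beta=1/2$. Define

$$\mathcal R(t)=\inf_{g}\sup_{\sigma\in\mathcal V}\big(E|g(O^{H_L})-\sigma^2(t)|^2\big)^{1/2},\qquad \tau=\min(L^2,\xi),\qquad N=\frac{n\tau^3}{\xi^4}.$$

**Theorem 3.3.** *There are constants $c,C>0$, depending only on $\beta,v_0,D$, such that for all $n,L\ge1$, $\xi\ge1$ and $t\in[0,1]$,*

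$$c\min\{1,N^{-\beta/(2\beta+1)}\}\le\mathcal R(t)\le C\min\{1,N^{-\beta/(2\beta+1)}\}.$$

*If $L^2\le\xi$, the lower bound holds for every noise density satisfying (M.II), with $c$ depending also on $f$.*

The upper bound is attained as follows. For an integer $\ell\ge2$, consider the blocks of indices $\{(j-1)\ell+1,\dots,j\ell-1\}$ with $1\le j\le n/\ell$. Different blocks involve disjoint sets of noise variables. With a small absolute constant $\varepsilon\le1/4$, choose $\ell$ by these rules:

1. If $\varepsilon\tau<6$, take $\ell=2$.
2. If $6\le\varepsilon\tau<L$, take $\ell=\lfloor\varepsilon\tau/2\rfloor$ and discard the blocks that meet $H_L$.
3. If $\varepsilon\tau\ge\max(6,L)$, take $\ell=L\lfloor\varepsilon\tau/L\rfloor$.

Let $T_\ell$ be the tridiagonal matrix of order $\ell-1$ with $2$ on the diagonal and $-1$ next to it. This is the covariance of the noise increments on a block. Let $\lambda_1$ be its smallest eigenvalue and put

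$$\phi_i=\Big(\frac{2}{\ell\lambda_1}\Big)^{1/2}\sin\frac{\pi i}{\ell},\qquad 1\le i<\ell .$$

On each block, let $\widehat r$ minimize $z^\top T_\ell^{-1}z$ over the vectors $z$ compatible with the observations, and compute

$$U=\cos\langle\phi,\widehat r\rangle .$$

The sine weights follow the local spectral statistics of Reiß (2011), and the cosine follows Todorov and Tauchen (2012).

Let $\Lambda(\vartheta)$ be the mean of $U$ when the $x_k$ are i.i.d. $\mathcal N(0,\vartheta)$. This known function is the same for all retained blocks. Put $h=\min\{1,N^{-1/(2\beta+1)}\}$, and let $\overline U$ be the average of $U$ over the retained blocks whose span $[(j-1)\ell/n,j\ell/n]$ lies in $[t-h,t+h]$. The estimator is

$$\widehat\sigma_*^2(t)=\xi^2\operatorname*{arg\,min}_{0\le\vartheta\le\xi^{-2}}|\Lambda(\vartheta)-\overline U|.\tag{3}$$

It is used when $Nh\ge12$. Otherwise $N$ is bounded, and a constant estimator attains the upper bound.

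**Remark 3.4 (Fixed noise level).** For fixed $\omega$ and $\beta=1/2$, the theorem gives three regimes.

| Spacing of the missing signs | Order of the minimax error |
|---|---|
| $L\le n^{1/6}$ | $1$ |
| $n^{1/6}\le L\le n^{1/4}$ | $(n/L^6)^{1/4}$ |
| $L\ge n^{1/4}$ | $n^{-1/8}$ |

The last line is the familiar complete-sample rate. The matching upper bound also shows that the exponent $3$ in (2) cannot be lowered.

**Remark 3.5 (Small noise).** For $\beta=1/2$, the best error from squared returns alone is of order $\min\{1,\xi n^{-1/4}\}$. From the complete sample it is $\min\{1,\xi^{1/4}n^{-1/4}\}$. Squared returns therefore suffice for uniform consistency exactly when $\omega=o(n^{-1/4})$. In that range, omitting the cross terms costs a factor of order $\xi^{3/4}$.

## 4. Comparison with quadratic estimators

A simpler response to missing signs is to drop the affected cross terms from (1) and reweight the others. The next result covers every such choice of weights, together with any deterministic bias correction.

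**Proposition 4.1.** *In the setting of Section 3.2, let $Y=a_0+\sum_{i,j}a_{ij}r_ir_j$ have deterministic coefficients, with $a_{ij}=0$ whenever $i\ne j$ and $\{i,j\}\cap H_L\neq\emptyset$. For at least one of the constant volatilities $\sigma^2\equiv v_0$ and $\sigma^2\equiv1$,*

$$\big(E|Y-\sigma^2|^2\big)^{1/2}\ge c\min\{1,\xi^2(nL^3)^{-1/2}\},$$

*where $c>0$ depends only on $v_0$.*

For fixed $\omega$, these estimators need $L/n^{1/3}\to\infty$. In the range $n^{1/4}\le L\le n^{1/3}$, none of them is mean-square consistent, whereas (3) attains the complete-sample rate.

## 5. Conclusions

Under exogenous i.i.d. noise of fixed size satisfying (M.II), no processing of the squared returns can replace the cross terms of the Laplace estimator. In the Gaussian model of Section 3.2, the cost of losing one sign in every $L$ is determined up to constants, for all noise-to-signal ratios $\xi\ge1$. The estimator (3) establishes attainability, and its numerical implementation has not been studied. Serially dependent or endogenous noise, and a matching upper bound for non-Gaussian noise, are not covered.

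## Appendix A. Proofs

We write $\|\cdot\|_q$ for the $L^q(P)$ norm. Until the end of the proof of Theorem 2.1, $H$ is $L$-dense and $x_k=\mu_k+\sqrt{\theta_k}Z_k$, with $|\mu_k|\le1$, $0\le\theta_k\le1$ and independent standard Gaussian $Z_k$. In this part $c$ and $C$ depend only on $f$, and $C_q$ only on $f$ and $q$.

**Projections.** Define three $\sigma$-fields:

- $\mathcal F_k$, generated by $\eta_0,\dots,\eta_k$ and $x_1,\dots,x_k$;
- $\mathcal O_k$, generated by $O_1,\dots,O_k$;
- $\mathcal G_k$, generated by $\mathcal O_k$ and $\eta_k$.

The operator

$$\Pi_kF=E[F\mid\mathcal G_k]-E[F\mid\mathcal O_k]$$

is an orthogonal projection in $L^2$ and has norm at most $2$ in every $L^q$.

Let $F$ be integrable and $\mathcal F_j$-measurable. By independence,

$$E[F\mid\mathcal G_j,(x_i,\eta_i)_{i>j}]=E[F\mid\mathcal G_j].\tag{4}$$

The conditioning field on the left contains $\mathcal G_k$ for all $k\ge j$. Since $\Pi_k$ annihilates $\mathcal O_j$-measurable variables,

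$$\Pi_kF=\Pi_k\Pi_jF,\qquad k\ge j.\tag{5}$$

**Scores.** The variables $\psi_i=(f'/f)(\eta_i)$ and $\chi_i=(f''/f)(\eta_i)$ are centered. With $S_{-1}=0$, put

$$S_k=\sum_{i=0}^k\psi_i,\qquad S_k'=\sum_{i=0}^k(\chi_i+2\psi_iS_{i-1}).$$

Since $f,f',f''$ are integrable, translation of the joint noise density is twice continuously differentiable in $L^1$. For a bounded measurable function $\Phi$ of all the variables, let $\Phi_s$ be obtained by subtracting $s$ from each of $\eta_0,\dots,\eta_k$. Then

$$\partial_sE\Phi_s\big|_{s=0}=E[\Phi S_k],\qquad \partial_s^2E\Phi_s\big|_{s=0}=E[\Phi S'_k].\tag{6}$$

This shift adds $s$ to $r_{k+1}$, if $k<n$, and leaves all other returns unchanged. Thus $E[S_k\mid\mathcal O_k]=E[S'_k\mid\mathcal O_k]=0$, and we may define

$$A_k=E[S_k\mid\mathcal G_k]=\Pi_kS_k,\qquad B_k=E[S'_k\mid\mathcal G_k]=\Pi_kS'_k .$$

Let $\pi_k$ be the conditional law of $\eta_k$ given $\mathcal O_k$, and let $J_k=E[|A_k|\mid\mathcal O_k]$. For $\varphi\in C_c(\mathbb R)$, apply (6) to $\int_{-\infty}^{\eta_k}\varphi$ multiplied by an arbitrary bounded $\mathcal O_k$-measurable variable. This gives

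$$\Big|\int\varphi\,d\pi_k\Big|=\Big|E\Big[A_k\int_{-\infty}^{\eta_k}\varphi\;\Big|\;\mathcal O_k\Big]\Big|\le J_k\int|\varphi| .$$

Taking a countable dense family of $\varphi$, we see that $\pi_k$ almost surely has a density satisfying

$$\pi_k(u)\le J_k.\tag{7}$$

Choose $K$ such that $P(|\eta_0|>K)\le1/100$ and $P(1+|Z_1|>K)\le1/100$, and put $I=[-5K,5K]$. On $I$, the density of $x_k+\eta_k$ is at least $\kappa=\frac12\min_{|u|\le6K}f(u)>0$. For an integer $m\ge1$, define

$$\Omega_k=\{J_k\le m,\ \pi_k(I)\ge1/2\},\qquad w_k=\mathbf 1_{\Omega_k}\big(1-2\cdot\mathbf 1_{\{\eta_k\notin I\}}\big)\in[-1,1].$$

The first lemma measures the effect of one missing sign.

**Lemma A.1.** *If $k+1\in H$ and $G=\Pi_kG\in L^2$, then*

$$E[G^2w_k]\le\frac{8m}{\kappa}\,\|G-\Pi_{k+1}G\|_2^2 .$$

**Proof.** Condition on $\mathcal O_k$ and suppose that $\Omega_k$ holds. Write $\pi=\pi_k$ and $G=g(\eta_k)$, so that $\int g\,d\pi=0$. Put $y=x_{k+1}+\eta_{k+1}$. Then $O_{k+1}=|y-\eta_k|$.

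Condition also on $(x_{k+1},\eta_{k+1})$, which leaves the law of $\eta_k$ unchanged. Now $\Pi_{k+1}G=\gamma(\eta_k)$ for a function satisfying $\gamma(u)=\gamma(2y-u)$. Symmetrizing under this reflection,

$$\int(g-\gamma)^2d\pi\ge\frac14\int\big(g(u)-g(2y-u)\big)^2\min\{\pi(u),\pi(2y-u)\}\,du .$$

By (7), the minimum is at least $\pi(u)\pi(2y-u)/m$. Integrate over $y$, substitute $v=2y-u$, and keep only $u,v\in I$. This yields

$$
\begin{aligned}
E[(G-\Pi_{k+1}G)^2\mid\mathcal O_k]&\ge\frac{\kappa}{8m}\int_I\int_I(g(u)-g(v))^2\,\pi(du)\,\pi(dv)\\
&=\frac{\kappa}{4m}\Big[\pi(I)\int_Ig^2d\pi-\Big(\int_Ig\,d\pi\Big)^2\Big].
\end{aligned}
$$

Since $g$ is centered, $(\int_Ig\,d\pi)^2\le\pi(I^c)\int_{I^c}g^2d\pi$. As $\pi(I)\ge1/2$, the bracket is at least $\frac12\int g^2(1-2\cdot\mathbf 1_{I^c})\,d\pi$. Multiply by $\mathbf 1_{\Omega_k}$ and take expectations. □

For $q\ge2$, let

$$M_q=\max\{1,\|A_0\|_q,\dots,\|A_n\|_q\}.$$

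This number is finite, although we do not yet know that it is bounded in $n$.

**Lemma A.2.** *Let $\overline w$ be the average of $w_k$ over any $m$ fixed distinct indices in $\{0,\dots,n-1\}$. Then $P(\overline w<1/2)\le C_q(M_q/m)^q$.*

**Proof.** The indicator $z_k=\mathbf 1_{\{|r_{k+1}|>3K\}}$ is $\mathcal O_{k+1}$-measurable. Put $\widehat z_k=E[z_k\mid\mathcal O_k]$. If $\eta_k\notin I$ and $|x_{k+1}|,|\eta_{k+1}|\le K$, then $z_k=1$. Hence $\widehat z_k\ge\pi_k(I^c)/2$, and $\mathbf 1_{\{\pi_k(I)<1/2\}}\le4\widehat z_k$.

Conversely, $z_k=1$ forces one of $|\eta_k|,|\eta_{k+1}|,|x_{k+1}|$ to exceed $K$. Therefore

$$1-w_k\le\frac{J_k}{m}+4(\widehat z_k-z_k)+6\cdot\mathbf 1_{\{|\eta_k|>K\}}+4\cdot\mathbf 1_{\{|\eta_{k+1}|>K\}}+4\cdot\mathbf 1_{\{|x_{k+1}|>K\}} .$$

If $\overline w<1/2$, the average of one of these five terms exceeds $1/10$.

For the first term this has probability at most $(10M_q/m)^q$, because $\|J_k\|_q\le M_q$. The second term is a bounded martingale difference. Each of the last three is independent across $k$ and has mean at most $0.06$. By the Azuma–Hoeffding inequality, these four terms contribute at most $4e^{-cm}\le C_qm^{-q}$. □

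Together, the two lemmas show that the memory of the filter has length at most of order $LM_q$.

**Lemma A.3.** *Let $F$ be $\mathcal F_j$-measurable, $j\le k\le n$ and $\nu\in\{2,q\}$. Then*

$$\|\Pi_kF\|_\nu\le C_q\Big(1+\frac{k-j}{LM_q}\Big)^{-3q/(4\nu)}\|F\|_{4\nu}.$$

**Proof.** Suppose first that $|F|\le1$. For $i\ge j$, put $G_i=\Pi_iF$ and $V_i=\|G_i\|_2^2\le1$. By (5),

$$\|G_i-G_l\|_2^2=V_i-V_l,\qquad j\le i\le l .$$

Take $a\ge j$ with $a+mL\le n$, and put $\Delta=V_a-V_{a+mL}$. Since $H$ is $L$-dense, we can choose $m$ indices $i\in[a,a+mL)$ with $i+1\in H$. By Lemma A.1, the average of $E[G_i^2w_i]$ over these indices is at most $8\Delta/\kappa$. Also $E|G_a^2-G_i^2|\le2\sqrt{\Delta V_a}$. Hence

$$E[G_a^2\overline w]\le\frac{8\Delta}{\kappa}+2\sqrt{\Delta V_a}\le C\Delta+\frac{V_a}{4}.$$

On the other hand, $|G_a|\le2$ and $\overline w\ge-1$, so

$$E[G_a^2\overline w]\ge\frac{V_a}{2}-6P(\overline w<1/2).$$

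Lemma A.2 now gives, for some $c\in(0,1)$,

$$V_{a+mL}\le(1-c)V_a+C_q(M_q/m)^q.\tag{8}$$

Choose $\alpha\in(0,1/4)$ such that $(1-c)(1-2\alpha)^{-q}\le1-c/2$, and set $C'=\alpha^{-q}\max(1,2C_q/c)$. We claim that

$$V_{j+sL}\le C'(M_q/s)^q$$

for every integer $s\ge1$ with $j+sL\le n$. This is trivial for $s<1/\alpha$. For larger $s$ it follows by induction from (8), with $m=\lceil\alpha s\rceil\le2\alpha s$ and $a=j+(s-m)L$.

Put $u=1+(k-j)/(LM_q)$. Since $V_i$ is nonincreasing and at most $1$, the claim gives $V_k\le C_qu^{-q}$. Since $|G_k|\le2$, we conclude that every bounded $F$ satisfies

$$\|\Pi_kF\|_\nu\le C_qu^{-q/\nu}\|F\|_\infty .$$

Finally, let $\|F\|_{4\nu}=1$ and split $F$ according to whether $|F|\le\lambda$. The remaining part has $L^\nu$ norm at most $\lambda^{-3}$. Thus $\|\Pi_kF\|_\nu\le C_qu^{-q/\nu}\lambda+2\lambda^{-3}$, and it suffices to take $\lambda=u^{q/(4\nu)}$. □

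A short memory in turn keeps the scores small, which bounds $M_q$ itself.

**Lemma A.4.** *For every $q\ge2$ and every $k$, $\|A_k\|_q\le C_qL$ and $\|B_k\|_q\le C_qL^2$.*

**Proof.** Let $d_0,\dots,d_k$ be martingale differences for $(\mathcal F_i)$, with $\|d_i\|_{4q}\le a$. We first show that

$$\Big\|\Pi_k\sum_{i=0}^kd_i\Big\|_q\le C_q\,a\sqrt{LM_q}.\tag{9}$$

Put $s=LM_q$. Divide the indices into the group with $k-i<s$ and the groups with $2^ls\le k-i<2^{l+1}s$, for $l\ge0$.

By the Burkholder and Minkowski inequalities, the first group contributes at most $C_qa\sqrt s$. The sum over group $l$ has $L^{4q}$ norm at most $C_qa\sqrt{2^ls}$, and it is $\mathcal F_j$-measurable for some $j\le k-2^ls$. Lemma A.3 with $\nu=q$ bounds its contribution by

$$C_q\,a\sqrt{2^ls}\;2^{-3l/4}=C_q\,a\sqrt s\;2^{-l/4}.$$

Summing over $l$ proves (9).

Taking $d_i=\psi_i$ gives $M_q\le\max\{1,C_q\sqrt{LM_q}\}$. As $M_q$ is finite, $M_q\le C_qL$.

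By (4), with $A_{-1}=0$,

$$B_k=\Pi_k\sum_{i=0}^k(\chi_i+2\psi_iA_{i-1}).$$

The summands are martingale differences. Their $L^{4q}$ norms are at most $C_qL$, by independence and the bound on $M_{4q}$. A second application of (9) completes the proof. □

**Proof of Theorem 2.1.** For $j\le k$, we have $E[A_jA_k]=E[(\Pi_kA_j)A_k]$, and likewise for $B$. Lemma A.3 with $q=8$ and $\nu=2$, combined with Lemma A.4, gives

$$|E[A_jA_k]|\le CL^2\Big(1+\frac{k-j}{L^2}\Big)^{-3},\qquad |E[B_jB_k]|\le CL^4\Big(1+\frac{k-j}{L^2}\Big)^{-3}.$$

The absolute row sums of these covariance matrices are at most $CL^4$ and $CL^6$. Thus, for every $a\in\mathbb R^n$,

$$\Big\|\sum_ka_kA_{k-1}\Big\|_2\le CL^2|a|,\qquad \Big\|\sum_ka_kB_{k-1}\Big\|_2\le CL^3|a|.\tag{10}$$

Let $g$ be the indicator of a Borel set, and let $\Psi(x)$ be the mean of $g(O^H)$ for a deterministic vector $x$. By the differentiability of translations noted above, $\Psi$ has bounded continuous derivatives up to order two. The Gaussian heat equation, (6) and (4) give

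$$\partial_{\mu_k}Eg(O^H)=E[\partial_k\Psi(x)]=E[g(O^H)A_{k-1}],$$

$$\partial_{\theta_k}Eg(O^H)=\tfrac12E[\partial_k^2\Psi(x)]=\tfrac12E[g(O^H)B_{k-1}],$$

with one-sided derivatives on the boundary of the parameter set. The bounds (10) are uniform in the parameters. Integrating along the segment from $(\mu,\theta)$ to $(\mu',\theta')$ proves (2). □

**Proof of Theorem 3.1.** In case (b), condition on $(\sigma,b)$. The law of $O^{H_n}$ is then $Q_{\mu,\theta}$, where

$$|\mu|^2\le\omega^{-2}\rho(n)\int_0^1b^2dt,\qquad |\theta|^2\le\omega^{-4}\rho(n)\int_0^1\sigma^4dt .$$

By (2), its distance from $Q_{0,0}$ tends to zero almost surely. Dominated convergence gives both assertions.

In case (a), we allow the drift part of $p$ to be any continuous adapted process of finite variation. By (M.I), the law of $O^{H_n}$ is the mixture $E[Q_{x,0}]$.

Fix an integer $m$. Let $\sigma_m(t)$ be $\sigma(\lfloor mt\rfloor/m)$ truncated to $[-m,m]$, and put $x'_k=\sigma_m(t_{k-1})\delta_k(W)/\omega$. The vector $\omega x'$ differs from the increments of $\int\sigma_m\,dW$ in at most $m$ coordinates, and these differences tend to zero. By convergence of the discrete quadratic variation,

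$$\omega^2|x-x'|^2\to\int_0^1(\sigma-\sigma_m)^2dt\quad\text{in probability}.$$

Moreover $\max_k|x_k|$ and $\max_k|x'_k|$ tend to zero. Applying (2) with $\theta=\theta'=0$,

$$\limsup_nd_{TV}\big(E[Q_{x,0}],E[Q_{x',0}]\big)\le E\Big[\min\Big\{1,C\Big(\int_0^1(\sigma-\sigma_m)^2dt\Big)^{1/2}\Big\}\Big],\tag{11}$$

where $C$ does not depend on $m$. The right side tends to zero as $m\to\infty$.

We next remove $x'$ one time block at a time, starting from the last. Put $x^{(l)}_k=x'_k\mathbf 1_{\{t_{k-1}<l/m\}}$, so that $x^{(0)}=0$ and $x^{(m)}=x'$. For $1\le l\le m$, let $s$ be the first grid point not smaller than $(l-1)/m$.

Given $\mathbb F_s$, the vector $x^{(l-1)}$ is known. The vector $x^{(l)}$ is then Gaussian with mean $x^{(l-1)}$ and independent coordinates, whose variances satisfy $|\theta|\le m^2\omega^{-2}\sqrt{\rho(n)}$. For large $n$, (2) therefore gives

$$d_{TV}\big(E[Q_{x^{(l)},0}],E[Q_{x^{(l-1)},0}]\big)\le Cm^2\sqrt{\rho(n)}+P\big(\max_k|x'_k|>1\big)\to0 .$$

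Sum over $l$, use (11), and let $m\to\infty$. This proves the first assertion.

For the second, let $P'=P(\cdot\mid\Gamma)$, where $\Gamma\in\mathbb F_1$ has positive probability. Then $P'\ll P$, and (M.I) and (M.II) still hold. By Girsanov's theorem for absolutely continuous measures (Jacod and Shiryaev, 2003, Theorem III.3.11), $W$ is the sum of a $P'$-Brownian motion and a continuous adapted process of finite variation. The preceding argument therefore applies under $P'$. □

**Proof of Corollary 3.2.** Let $\Gamma$ be $\{Y\le y\}$ or $\{Y>y\}$, with $P(\Gamma)>0$. By Theorem 3.1, the law of $g_n$ under $Q_{0,0}$ converges weakly to the law of $Y$ given $\Gamma$. The two events thus cannot both have positive probability, so $Y$ is constant. Hence $g_n$ converges to this constant under $Q_{0,0}$, and Theorem 3.1 transfers the convergence to every other admissible model. □

**Proof of Theorem 3.3.** Given $\sigma$, the $x_k$ are independent centered Gaussian variables with variances

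$$\theta_k=n\xi^{-2}\int_{t_{k-1}}^{t_k}\sigma^2(s)\,ds\le\xi^{-2}\le1 .$$

*Lower bound.* For $0<c_0\le\min(D,1-v_0)$, the deterministic variance functions

$$v^0(s)=v_0,\qquad v^1(s)=v_0+c_0(h^\beta-|s-t|^\beta)_+$$

are admissible in $\mathcal V$. By the Cauchy–Schwarz inequality, $|\theta^1-\theta^0|^2\le2c_0^2n\xi^{-4}h^{2\beta+1}$.

If $L^2\le\xi$, apply Theorem 2.1, which needs only (M.II). If $L^2>\xi$, apply Lemma B.1(iii) to the complete vector $r$, with $\ell=n+1$ and $\vartheta=v_0\xi^{-2}$. In both cases,

$$d_{TV}^2(Q_{0,\theta^0},Q_{0,\theta^1})\le C\tau^3|\theta^1-\theta^0|^2\le Cc_0^2Nh^{2\beta+1}\le Cc_0^2 .$$

Choose $c_0$ so that the distance is at most $1/2$. Under one of the two hypotheses, any estimator then errs by at least $c_0h^\beta/2$ with probability at least $1/4$.

*Upper bound.* We may assume $Nh\ge12$. In all three cases of the construction, $c\tau\le\ell\le2\tau$. For $\vartheta\in[0,\xi^{-2}]$, it follows that $\vartheta/\lambda_1\le\ell^2/(4\xi^2)\le1$.

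Consider one block with $\theta_k\equiv\vartheta$, and let $U^0=\cos\langle\phi,r\rangle$ be computed with the true signs. Its mean is

$$\Lambda_0(\vartheta)=\exp\{-(1+\vartheta/\lambda_1)/2\},$$

so $\Lambda_0'(\vartheta)\le-\ell^2/(2e\pi^2)$.

In cases 1 and 2, $U=U^0$. In case 3, $\ell/L\le\varepsilon L$ and $\ell\le\varepsilon\xi$, so Lemmas B.2 and B.1(ii) give

$$P_\vartheta(\widehat r\ne r)\le P_0(\widehat r\ne r)+\ell^2\vartheta\le C\sqrt\varepsilon .$$

Applying Lemma B.1(ii) to $U-U^0$ yields $|\Lambda'-\Lambda'_0|\le C\varepsilon^{1/4}\ell^2$, with $C$ absolute. We can therefore fix $\varepsilon$ so that, in every case,

$$\Lambda'(\vartheta)\le-c\ell^2,\qquad0\le\vartheta\le\xi^{-2}.\tag{12}$$

We next count the blocks. Since $N\le n/\tau$, we have $nh/\ell\ge Nh/2\ge6$. The window $[t-h,t+h]\cap[0,1]$ has length at least $h$. At most one of any two consecutive blocks is discarded, because $2\ell<L$ in case 2. Hence $\overline U$ averages at least $nh/(4\ell)$ variables, which are bounded by $1$ and independent given $\sigma$.

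Put $\vartheta=\sigma^2(t)/\xi^2$. For indices in the window, $\|\theta_k-\vartheta\|_2\le Dh^\beta\xi^{-2}$. By Lemma B.1(i), each block satisfies

$$|E[U\mid\sigma]-\Lambda(\vartheta)|\le\ell\sum_{k\text{ in the block}}|\theta_k-\vartheta| .$$

Consequently,

$$\|\overline U-\Lambda(\vartheta)\|_2\le D\ell^2\xi^{-2}h^\beta+2\sqrt{\ell/(nh)} .$$

By (3) and (12),

$$\|\widehat\sigma_*^2(t)-\sigma^2(t)\|_2\le C\Big(h^\beta+\frac{\xi^2}{\sqrt{nh\ell^3}}\Big)\le C\big(h^\beta+(Nh)^{-1/2}\big)\le CN^{-\beta/(2\beta+1)}.\qquad\square$$

**Proof of Proposition 4.1.** We may take $\mathbf A=(a_{ij})$ symmetric. Let $\nabla:\mathbb R^{n+1}\to\mathbb R^n$ be the difference map $(\nabla y)_k=y_k-y_{k-1}$. The covariance of $r$ is $\nabla\nabla^\top+\sigma^2\xi^{-2}\mathrm{Id}$.

Let $\mathcal E$ be the larger of the two root mean squared errors. The mean and variance formulas for Gaussian quadratic forms give

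$$(1-v_0)\xi^{-2}\operatorname{tr}\mathbf A\ge1-v_0-2\mathcal E,\qquad 2\|\nabla^\top\mathbf A\nabla\|_F^2\le\operatorname{Var}Y\le\mathcal E^2,\tag{13}$$

where $\|\cdot\|_F$ is the Frobenius norm.

For $1\le i\le n$, let $i^-<i<i^+$ be the nearest elements of $H_L\cup\{0,n+1\}$ on each side. Let $\mathbf e_i$ be the coordinate vectors, with $\mathbf e_0=\mathbf e_{n+1}=0$. The restriction on $\mathbf A$ implies

$$a_{ii}=(\mathbf e_i-\mathbf e_{i^-})^\top\mathbf A(\mathbf e_i-\mathbf e_{i^+})=-\mathbf 1_{[i^-,i)}^\top\nabla^\top\mathbf A\nabla\,\mathbf 1_{[i,i^+)} .$$

The matrix $\sum_i\mathbf 1_{[i^-,i)}\mathbf 1_{[i,i^+)}^\top$ has at most $2nL$ nonzero entries, each at most $L$. By the Cauchy–Schwarz inequality and (13), $\operatorname{tr}\mathbf A\le\sqrt{nL^3}\,\mathcal E$. If $\mathcal E<(1-v_0)/4$, then (13) also gives $\operatorname{tr}\mathbf A\ge\xi^2/2$. The claim follows. □

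## Appendix B. Auxiliary lemmas

We use the following standard facts. The matrix $T_\ell$ has eigenvalues

$$\lambda_j=4\sin^2\frac{\pi j}{2\ell}\in\Big[\frac{4j^2}{\ell^2},\frac{\pi^2j^2}{\ell^2}\Big],\qquad 1\le j<\ell,$$

with unit eigenvectors $(\sqrt{2/\ell}\,\sin(\pi ij/\ell))_i$. Also $\det T_\ell=\ell$ and $(T_\ell^{-1})_{ii}=i(\ell-i)/\ell$.

**Lemma B.1.** *Let $r\sim P_\theta=\mathcal N(0,T_\ell+\operatorname{diag}\theta)$ with $\theta\ge0$, and let $g$ be bounded and measurable. Write $P_\vartheta$ when all $\theta_i$ equal $\vartheta$. Then:*

*(i) $|\partial_{\theta_i}E_\theta g(r)|\le\ell\,\|g(r)\|_2$;*

*(ii) $|\partial_\vartheta E_\vartheta g(r)|\le\ell^2\|g(r)\|_2$;*

*(iii) if $\vartheta>0$ and $\theta_i=\vartheta+a_i$ with $a_i\ge0$, then $d_{TV}^2(P_\theta,P_\vartheta)\le C\vartheta^{-3/2}|a|^2$, with $C$ absolute.*

**Proof.** For a centered Gaussian law with covariance $\Sigma$, the score in direction $\dot\Sigma$ has variance $\frac12\operatorname{tr}[(\Sigma^{-1}\dot\Sigma)^2]$. In (i) this is at most $\frac12((T_\ell^{-1})_{ii})^2\le\ell^2$. In (ii) it is at most $\frac12\sum_j\lambda_j^{-2}\le\ell^4$. The Cauchy–Schwarz inequality gives both claims.

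For (iii), put $\Sigma=T_\ell+\vartheta\,\mathrm{Id}$. As in Munk and Schmidt-Hieber (2010, Lemma 2.1), the inequality $u-\log(1+u)\le u^2/2$ for $u\ge0$ bounds the Kullback–Leibler divergence by

$$\frac14\sum_{j,k}a_ja_k\big((\Sigma^{-1})_{jk}\big)^2\le\frac14\sum_ja_j^2(\Sigma^{-2})_{jj}.$$

The spectral decomposition gives

$$(\Sigma^{-2})_{jj}\le\frac2\ell\sum_{l\ge1}\Big(\frac{4l^2}{\ell^2}+\vartheta\Big)^{-2}\le2\int_0^\infty\frac{du}{(4u^2+\vartheta)^2}=C\vartheta^{-3/2}.$$

Pinsker's inequality completes the proof. □

**Lemma B.2.** *Let $\ell=mL$ with $1\le m\le L/4$. Let $r\sim\mathcal N(0,T_\ell)$, with the signs missing at $L,2L,\dots,(m-1)L$. Then $P(\widehat r\ne r)\le C\sqrt{m/L}$, with $C$ absolute.*

**Proof.** We use the Bhattacharyya bound on decoding errors (see Kailath, 1967). Let $S$ be a set of $s\ge1$ of the positions with missing signs. Let $D_S$ be the diagonal matrix that reverses the signs in $S$, and let $\varphi$ be the density of $r$. If $\widehat r=D_Sr$, then $\varphi(D_Sr)\ge\varphi(r)$. This event has probability at most

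$$\int\sqrt{\varphi(z)\varphi(D_Sz)}\,dz=\Big(\frac{\det T_\ell}{\det\frac12(T_\ell+D_ST_\ell D_S)}\Big)^{1/2}.$$

Let $l_0L,\dots,l_sL$ be the gaps between consecutive points of $S\cup\{0,\ell\}$, so that $\sum_il_i=m$. The matrix in the denominator is block diagonal, with blocks $T_{l_iL}$ and $s$ scalar blocks equal to $2$. The bound therefore equals

$$(2L)^{-s/2}\Big(\frac{m}{l_0\cdots l_s}\Big)^{1/2}.$$

One of the $l_i$ is at least $m/(s+1)$. Sum over its position and over the other gaps, using $\sum_{l\le m}l^{-1/2}\le2\sqrt m$. This gives

$$P(\widehat r\ne r)\le\sum_{s\ge1}(s+1)^{3/2}(2m/L)^{s/2}\le C\sqrt{m/L}.\qquad\square$$
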